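# Pooling Data Coherently Can Require Doubly Exponentially Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Grove and Koller estimate the probability of an event by testing whether an observed attribute is relevant to it, and pooling data if it is not. Each event is tested separately, so the estimates need not come from any one probability distribution. We study the cost of requiring that they do.

Suppose the observed attribute has a fixed number of values, sampled equally often, and events are conjunctions over $n$ other binary attributes. Consider any procedure that outputs a single distribution and, uniformly over data distributions, saves a fixed fraction of the unpooled variance on every event to which the attribute is irrelevant. We show that its worst-case bias stays bounded away from zero unless it has $2^{\Omega(2^n)}$ observations, and that $2^{O(n2^n)}$ observations suffice. The sample size needed by Grove and Koller's procedure does not depend on $n$. When all subsets of $m$ states are events, the threshold for $N$ observations is sharp and lies at $m\sim\log N/\log\log N$.

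## 1 INTRODUCTION

This paper asks whether an agent can ignore irrelevant information and still hold beliefs that obey the laws of probability. An example shows how the question arises. An agent schedules a ferry. It knows the day of the week, and must estimate the chances of fog, of a queue at the dock, and so on. The day matters to some of these events and not to others. Where it does not matter, the agent would like to use the records of all seven days.

[Grove and Koller, 1991] give a procedure for this. For each event, the agent runs a $\chi^2$ test, and pools its records unless the test finds a dependence on the day. They show that the estimate is asymptotically as good as if the agent had been told whether the day is relevant.

Suppose, however, that the agent pools for "fog" and for "fog and a queue", but not for "fog and no queue". The last two estimates will then usually fail to add up to the first. An action can receive different expected utilities in two decision matrices that describe the same problem.

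One would expect this to be easy to repair. The agent might adjust the estimates afterwards, fit a probabilistic network, or replace the tests by Bayesian updating. Each of these methods is *coherent*: it produces one distribution from which all estimates are read.

We show that no such repair preserves the guarantees of the procedure at any reasonable sample size. Consider three properties:

- The estimates are coherent.
- On every event to which the attribute is irrelevant, the mean squared error is a fixed fraction below that of the unpooled estimate, up to a remainder that is uniformly $o(1/N)$.
- The worst-case error, over all events and distributions, tends to zero.

Any two of these can be achieved with a sample size independent of the number $n$ of binary attributes. Achieving all three requires a sample size doubly exponential in $n$. This holds even if the required saving is only one percent. When $n-\log_2\log_2N\to\infty$, we also find the exact limiting trade-off between the saving and the worst-case error. It is attained by mixing the samples with fixed weights, without testing anything.

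Section 2 gives the model and Section 3 states the main results. Section 4 proves the lower bounds. It also gives an exponential lower bound under a weaker requirement, in which a saving is demanded only when the attribute is independent of an entire small decision matrix. Section 5 discusses earlier work.

## 2 THE UNDERLYING MODEL

### 2.1 STATES AND EVENTS

We use the base case of [Grove and Koller, 1991]. The agent's initial information $I_1$ includes the value of an attribute $A$ with $k\ge2$ values, where $k$ is fixed throughout. Varying this value gives $I_1,\dots,I_k$. Let $\Omega$ be the finite set of *states* of the attributes not yet observed, and let $P_i$ be the distribution on $\Omega$ given $I_i$. The agent wants to estimate $P_1(E)$ for each event $E$.

We consider two vocabularies.

- In the *conjunctive vocabulary*, $\Omega=\{0,1\}^n$, and an event specifies the values of some of the $n$ attributes. This is Grove and Koller's notion of an event.
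- In the *full vocabulary*, $|\Omega|=m$ and every subset is an event. Estimating these probabilities amounts to estimating the expected utility of every action with payoffs in $\{0,1\}$.

An event is *balanced* if $P_1(E)=\dots=P_k(E)$, that is, if $A$ is irrelevant to it.

### 2.2 DATA AND PROCEDURES

The data consist of $N$ independent observations, $N_1=N/k$ from each $P_i$. We write
$$\sigma=1/\sqrt{N_1}.$$
Let $\hat P_i$ be the empirical distribution of sample $i$, and let $\hat P$ be that of all $N$ observations.

A *procedure* specifies, for each $N$, a possibly randomized rule that gives an estimate $\tilde P(E)\in[0,1]$ for every event. The size of the vocabulary may depend on $N$. The procedure is *coherent* if $\tilde P$ is always a probability distribution on $\Omega$. We place no limit on computation.

### 2.3 MEASURES OF QUALITY

A procedure has *ratio* $\rho$ if there is a sequence $\eta_N\to0$ such that, for all $P_1,\dots,P_k$ and every balanced event $E$ of probability $p$,
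$$\mathbb E\,(\tilde P(E)-p)^2\le\big(\rho\,p(1-p)+\eta_N\big)\sigma^2. \tag{1}$$
Never pooling has ratio $1$, and always pooling has ratio $1/k$. Condition (1) with $\rho=1/k$ is a uniform version of the guarantee in Grove and Koller's Theorem 3.1.

We measure the harm done to the other events by
$$\mathrm{bias}_N=\sup\big|\mathbb E\,\tilde P(E)-P_1(E)\big|,\qquad \mathrm{err}_N=\sup\big(\mathbb E\,(\tilde P(E)-P_1(E))^2\big)^{1/2}.$$
The suprema range over all events and all $P_1,\dots,P_k$, and $\mathrm{bias}_N\le\mathrm{err}_N$. They lie outside the expectation, so the estimates need not be accurate simultaneously.

Our examples will contain states of probability zero, but this is only a convenience. Mixing every $P_i$ with the same small multiple of the uniform distribution preserves balance, and the expectations above are continuous in the $P_i$. Allowing only strictly positive distributions therefore changes none of these definitions.

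## 3 THE COHERENT ESTIMATION PROBLEM

We first check that any two of the three properties are compatible. The unpooled estimate $\hat P_1$ is coherent and has $\mathrm{err}_N\le\sigma/2$.

Next, consider the *fixed mixture* that gives weight $1-b$ to $\hat P_1$ and weight $b/(k-1)$ to each other $\hat P_i$. It is coherent, has $\mathrm{err}_N\le b+\sigma/2$, and has ratio
$$\varphi(b)=(1-b)^2+\frac{b^2}{k-1}.$$
As $b$ increases from $0$ to $1-1/k$, this ratio decreases strictly from $1$ to $1/k$. For $\rho\in[1/k,1)$, let $\beta(\rho)$ be the solution of $\varphi(\beta)=\rho$ in $(0,1-1/k]$. Thus ratio $\rho$ is available without any test, at the price of worst-case error $\beta(\rho)+o(1)$.

Finally, consider Grove and Koller's procedure. For an event $E$, put $\hat p_i=\hat P_i(E)$, $\hat p=\hat P(E)$, and
$$X^2=\sum_i \frac{N_1(\hat p_i-\hat p)^2}{\hat p(1-\hat p)},$$
with $X^2=0$ if $\hat p\in\{0,1\}$. The procedure reports $\hat p$ if $X^2<c_\alpha$, and $\hat p_1$ otherwise. Here $c_\alpha$ is the upper $\alpha$-quantile of $\chi^2_{k-1}$, and $\alpha=N^{-d}$ for a fixed $d>1$. Hence $c_\alpha=\Theta(\log N)$.

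**Proposition 3.1:** *In either vocabulary, this procedure has ratio $1/k$ and $\mathrm{err}_N=O(\sqrt{\log N/N})$. Neither bound depends on the size of the vocabulary.*

**Proof:** Let $E$ be balanced. Given $\hat p$, the count $N_1\hat p_i$ is hypergeometric, so $\hat p_i$ has mean $\hat p$ and variance $\hat p(1-\hat p)(N-N_1)/(N_1(N-1))$. Thus $\mathbb EX^2\le(k-1)N/(N-1)\le k$, and the test rejects with probability at most $k/c_\alpha$. Since $\mathbb E(\hat p_1-p)^4\le\sigma^4$, the Cauchy–Schwarz inequality bounds the mean squared error by $p(1-p)/N+\sigma^2\sqrt{k/c_\alpha}$. This gives (1).

For any event, the reported value is within $\sigma\sqrt{c_\alpha}/2$ of $\hat p_1$. Hence $\mathrm{err}_N\le\sigma(1+\sqrt{c_\alpha})/2$. ∎

Our main result is that a coherent procedure cannot come close to this.

**Theorem 3.2:** *Let $\rho\in[1/k,1)$ and $0<b_0<\beta(\rho)$. There is a constant $C=C(k,\rho,b_0)$ with the following property. In the conjunctive vocabulary with $n=n_N\ge C$ attributes, every coherent procedure of ratio $\rho$ satisfies*
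$$\mathrm{bias}_N\ \ge\ \min\Big\{b_0,\ \frac{2^{2^{\,n-C}}}{\sqrt N}\Big\}$$
*for all large $N$. In particular, if $n-\log_2\log_2N\to\infty$, then $\liminf\mathrm{bias}_N\ge\beta(\rho)$.*

In the last regime the fixed mixture is therefore asymptotically optimal among coherent procedures of ratio $\rho$. Moreover, $\beta(1/k)=1-1/k$. A coherent agent that obtains the full benefit of pooling has, in the limit, the worst-case bias of an agent that always pools.

Doubly exponential samples are also sufficient.

**Theorem 3.3:** *For any family of events on $m$ states, there is a coherent procedure of ratio $1/k$ with*
$$\mathrm{err}_N\le\sigma\big(\tfrac12+m^{m/2+1}\sqrt{\ln N}\big).$$
*In the conjunctive vocabulary, this tends to zero as $N\to\infty$ provided that $N\ge2^{3n2^n}$.*

**Proof:** Put $z=\hat P-\hat P_1$ and $t=\sigma\sqrt{\ln N}$. *Accept* an event $E$ if $|z(E)|\le t$, and also accept $\Omega$. Let $F$ be the 0/1 matrix whose rows are the indicators of the accepted events.

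Consider the polyhedron of vectors $x$ such that $Fx=Fz$ and each coordinate $x_\omega$ is either zero or of the same strict sign as $z_\omega$. It contains $z$ and contains no line. So $z=x+w$, where $x$ is a convex combination of vertices and $w$ belongs to the recession cone. Both vectors obey the sign constraints, so each $x_\omega$ lies between $0$ and $z_\omega$. It follows that $\tilde P=\hat P_1+x$ is a probability distribution that agrees with $\hat P$ on every accepted event.

At a vertex, the columns of $F$ indexed by its support are linearly independent. Its nonzero coordinates therefore solve an invertible 0/1 system of order at most $m$, with right-hand sides bounded by $t$. The determinant is a nonzero integer. Cramer's rule and Hadamard's inequality bound each coordinate by $m^{m/2}t$. Thus $\|x\|_1\le m^{m/2+1}t$, which gives the error bound.

If $E$ is balanced, then $z(E)$ has mean zero. It is a sum of independent terms whose squared ranges total $1/N_1-1/N\le\sigma^2$. By Hoeffding's inequality, $E$ is rejected with probability at most $2/N^2$. Its mean squared error is therefore at most $p(1-p)/N+2/N^2$, which gives (1).

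For the last claim, $m=2^n$ gives $m^{m/2+1}\le2^{n2^n}\le N^{1/3}$. ∎

In the full vocabulary, this upper bound has the correct exponent and locates the threshold exactly.

**Theorem 3.4:** *Let $\rho\in[1/k,1)$, and use the full vocabulary with $m=(a+o(1))\log N/\log\log N$ states, where $a>0$ is fixed.*

1. *If $a<1$, every coherent procedure of ratio $\rho$ has $\mathrm{bias}_N\ge N^{-(1-a)/2-o(1)}$. Some coherent procedure of ratio $1/k$ has $\mathrm{err}_N\le N^{-(1-a)/2+o(1)}$.*
2. *If $a>1$, every coherent procedure of ratio $\rho$ has $\liminf\mathrm{bias}_N\ge\beta(\rho)$. The fixed mixture attains this value.*

## 4 JUSTIFICATION AND EXTENSIONS

All the lower bounds come from one construction. A *probe* is a state whose probability is unknown. A *ruler* is a set of states with known, tiny probabilities, arranged so that the probe together with part of the ruler is always balanced. To gain on all these events, a coherent procedure must misreport the ruler, even though its true probabilities are known. A *lever* is a chain of further balanced events that magnifies this distortion.

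### 4.1 THE CONSTRUCTION

**Constants.** Given $b_0<\beta(\rho)$, fix $b\in(b_0,\beta(\rho))$ and put
$$\varphi=\varphi(b)>\rho,\qquad \gamma=1-\frac{bk}{k-1}>0 .$$
Note that $1-b-\gamma b=\varphi$. Choose $\delta\in(0,1/4)$ so small that
$$\rho<(1-\delta)\varphi,\qquad (b-2\delta)(1-3\delta)>b_0 .$$
Then choose $\tau>0$ small, and afterwards an integer $J\ge1$ large, so that $K=2^J$ satisfies
$$\frac{\sqrt\rho}{\tau}\Big(\sqrt{\exp\big(\tau^2\varphi/(1-\delta)\big)-1}+\frac2K\Big)<\varphi,\qquad K\tau\delta\gamma\ge\frac{10}\delta. \tag{2}$$
This is possible because the left side of the first inequality, without the term in $K$, tends to $\sqrt{\rho\varphi/(1-\delta)}<\varphi$ as $\tau\to0$. None of these constants depends on $N$. Now set
$$h=\tau\delta\sigma,\quad \varepsilon_1=(1-b)h,\quad \varepsilon_2=\frac{bh}{k-1},\quad \varepsilon=\varepsilon_1-\varepsilon_2=\gamma h,\quad y_0=K\varepsilon\ge\frac{10\sigma}\delta .$$

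We define $K+1$ *instances*, indexed by $j=0,\dots,K$, on an abstract set of *cells*. In instance $j$ we have $P_1=P^j$ and $P_2=\dots=P_k=Q^j$. A cell has *weight* $w$ if, in every instance, $P^j$ gives it probability $\max(w,0)$ and $Q^j$ gives it probability $\max(-w,0)$. We also designate some balanced sets of cells as the *test sets* of each instance.

**The probe.** There are two cells $f,f'$, with total probability $\delta$ under both distributions, and
$$P^j(f)=\delta^2+j\varepsilon_1,\qquad Q^j(f)=\delta^2+(2K-1)\varepsilon+j\varepsilon_2 .$$
These are the only cells whose probabilities depend on $j$.

**The ruler.** For each $l=0,\dots,J-1$ there is a pair of cells, each of weight $2^l\varepsilon$. There is one more cell $o_0$, of weight $y_0$.

**Lemma 4.1:** *For each $j$ there is a random set $G_j$ of ruler cells such that $\{f\}\cup G_j$ is always balanced in instance $j$. It contains $o_0$ with probability $1-j/K$, and each other ruler cell with probability $1/2$.*

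**Proof:** Put $z_0=K-j$. For $l<J$, let $d_l=0$ if $z_l$ is even, and let $d_l$ be a fresh fair sign otherwise. Put $z_{l+1}=(z_l-d_l)/2$. By induction, $z_l$ is an integer in $[0,2^{J-l}]$. So $z_J\in\{0,1\}$, and
$$K-j=\sum_{l<J}d_l2^l+Kz_J .$$
Each $d_l$ has mean zero, so $\mathbb Ez_J=1-j/K$.

Let $G_j$ contain $1+d_l$ cells of pair $l$, chosen uniformly, and let it contain $o_0$ exactly when $z_J=1$. The inclusion probabilities are as claimed. The total weight is always $(2K-1-j)\varepsilon=Q^j(f)-P^j(f)$. ∎

The possible values of $\{f\}\cup G_j$ are test sets of instance $j$.

**The lever.** A *gear* of size $q$ is an invertible $q\times q$ 0/1 matrix $\Lambda$ for which $c=(\Lambda^{-1})_{11}$ is an entry of $\Lambda^{-1}$ of largest absolute value. Its *gain* is $|c|$. Every invertible 0/1 matrix becomes a gear after a permutation of its rows and columns.

To attach a gear to a cell $o_{l-1}$ of weight $y_{l-1}$, create $q$ new cells whose weights are $-y_{l-1}$ times the first column of $\Lambda^{-1}$. Regard the rows of $\Lambda$ as sets of new cells, and add $o_{l-1}$ to the first of them. These $q$ sets have total weight zero, and are test sets of every instance. The first new cell is called $o_l$. Its weight is $y_l=-cy_{l-1}$.

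The *doubling gear*, for which $y_l=2y_{l-1}$, is
$$\Lambda=\begin{pmatrix}0&1&0&0\\0&1&1&0\\0&0&1&1\\1&1&0&1\end{pmatrix},\qquad \Lambda^{-1}=\begin{pmatrix}-2&1&-1&1\\1&0&0&0\\-1&1&0&0\\1&-1&1&0\end{pmatrix}.$$

A *lever* is a sequence of $T\ge0$ gears attached in succession, starting from $o_0$, such that $u=|y_T|\le\delta/10$. It must have one of two forms:

- doubling gears only; or
- $g$ doubling gears, then copies of one gear of size at most $2^g$ and gain at least $2$, then at least $g$ doubling gears.

Let $q_l$ be the size of gear $l$. Since $|y_l|$ at least doubles at each step, summing geometric series gives
$$\sum_l\frac{q_l}{|y_{l-1}|}\le\frac{8+2}{y_0}\le\frac\delta\sigma,\qquad \sum_l q_l|y_l|\le(8+2)u\le\delta. \tag{3}$$
In each bound, the $8$ accounts for the doubling gears and the $2$ for the others. The second bound shows that the lever has probability at most $\delta$ under both distributions.

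**The load.** Call the lever *complete* if $u>\delta/20$. In that case, add a set $H$ of $M=\lceil(1-3\delta)/u\rceil\le20/\delta$ cells, each of weight $-y_T$. Each pair $\{o_T,\omega\}$ with $\omega\in H$ is a test set of every instance.

For large $N$ the ruler has probability at most $\delta/2$. The total probability assigned is then at most $\delta+\delta/2+\delta+(1-3\delta+\delta/10)<1$. One last cell, the *sink*, receives the remainder.

### 4.2 THE DISTORTION LEMMA

Write $\mathbb E_j$ for expectation in instance $j$.

**Lemma 4.2:** *Choose a lever for each large $N$. Suppose a possibly randomized rule gives each cell an estimate $\tilde P(\omega)\in[0,1]$, and put $\tilde P(S)=\sum_{\omega\in S}\tilde P(\omega)$. Suppose that, for some sequence $\eta'_N\to0$, every test set $S$ of every instance $j$ satisfies*
$$\mathbb E_j\big(\tilde P(S)-P^j(S)\big)^2\le\big(\rho P^j(S)+\eta'_N\big)\sigma^2. \tag{4}$$
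*Then, for all large $N$, there is an instance in which $\tilde P(o_T)$ has absolute bias at least $(b-\delta)u$. If the lever is complete, $\tilde P(H)$ has absolute bias at least $(b-2\delta)(1-3\delta)$ in that instance.*

**Proof:** *Step 1: the ruler is distorted.* Define
$$B=\frac{y_0-\tilde P(o_0)}{y_0}.$$
Let $D_j$ be the error $\tilde P(S)-P^j(S)$ averaged over the random set $S=\{f\}\cup G_j$, with the estimates held fixed. Let $R$ be the set of ruler cells other than $o_0$. By Lemma 4.1,
$$D_j=\tilde P(f)-\delta^2-j\varepsilon_1+\tfrac12\big(\tilde P(R)-P^0(R)\big)-(1-j/K)\,y_0B .$$
Thus, as functions of the estimates,
$$D_j-D_{j+1}=\varepsilon_1-\varepsilon B. \tag{5}$$
Each set $\{f\}\cup G_j$ has probability $\delta^2+O(\sigma)$. By (4) and Jensen's inequality, there is a number $V=(\rho\delta^2+o(1))\sigma^2$ with $\mathbb E_jD_j^2\le V$ for all $j$.

Let $L_j$ be the likelihood ratio of the whole data set in instance $j+1$ to that in instance $j$. Only $f$ and $f'$ change, so
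$$\mathbb E_jL_j^2=\Big(1+\frac{\varepsilon_1^2}{P^j(f)}+\frac{\varepsilon_1^2}{P^j(f')}\Big)^{N_1}\Big(1+\frac{\varepsilon_2^2}{Q^j(f)}+\frac{\varepsilon_2^2}{Q^j(f')}\Big)^{(k-1)N_1}.$$
We have $\delta^{-2}+(\delta-\delta^2)^{-1}=1/(\delta^2(1-\delta))$ and $N_1(\varepsilon_1^2+(k-1)\varepsilon_2^2)=\tau^2\delta^2\varphi$. Therefore
$$\kappa^2:=\max_{j<K}\mathbb E_j(L_j-1)^2\ \longrightarrow\ \exp\big(\tau^2\varphi/(1-\delta)\big)-1 .$$
By Cauchy–Schwarz, $\mathbb E_{j+1}D_j-\mathbb E_jD_j\le\kappa\sqrt V$. Together with (5), this gives
$$\varepsilon_1-\varepsilon\,\mathbb E_{j+1}B\ \le\ \kappa\sqrt V+\mathbb E_jD_j-\mathbb E_{j+1}D_{j+1}.$$
Average over $j=0,\dots,K-1$. The last two terms telescope, so some instance $j$ satisfies
$$\varepsilon_1-\varepsilon\,\mathbb E_jB\le\sqrt V\,(\kappa+2/K).$$
Divide by $h$ and apply (2). For large $N$ we obtain
$$1-b-\gamma\,\mathbb E_jB<\varphi=1-b-\gamma b,$$
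so $\mathbb E_jB>b$. Fix this instance.

*Step 2: the lever transmits the distortion.* Let $\mu(S)=\mathbb E_j\tilde P(S)-P^j(S)$. This set function is additive. Since $\rho<1$, condition (4) gives $|\mu(S)|\le\sigma$ on all test sets of the instance once $N$ is large. Put $\lambda_l=-\mu(o_l)/y_l$. Then $\lambda_0=\mathbb E_jB>b$.

Let $\nu$ be the vector of biases of the cells of gear $l$. The test sets of that gear give
$$\Lambda\nu=\xi-(\mu(o_{l-1}),0,\dots,0)^{\mathsf T},\qquad\|\xi\|_\infty\le\sigma .$$
Hence $|\mu(o_l)+c\,\mu(o_{l-1})|\le q_l|c|\sigma$. Dividing by $|y_l|=|c\,y_{l-1}|$ yields
$$|\lambda_l-\lambda_{l-1}|\le q_l\sigma/|y_{l-1}| .$$
By (3), $\lambda_T\ge b-\delta$. This is the first claim.

If the lever is complete, each $\omega\in H$ satisfies $|\mu(\omega)-\lambda_Ty_T|\le\sigma\le\delta u$. These biases have a common sign and absolute value at least $(b-2\delta)u$. Since $Mu\ge1-3\delta$, the second claim follows. ∎

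### 4.3 THE CONJUNCTIVE VOCABULARY

A complete doubling lever has about $\frac12\log_2N$ gears. We fit it into $\log_2\log_2N+O(1)$ attributes by laying it along a path in a cube.

**Proof of Theorem 3.2:** Let $C=2J+12+\lceil20/\delta\rceil$ and $r=n-C$. Call the first $C$ attributes *labels*. The remaining $r$ attributes form an *address*. List the addresses $v_0,\dots,v_{2^r-1}$ in Gray code order, so that consecutive addresses differ in one bit.

Let $T^*$ be the largest integer with $2^{T^*}y_0\le\delta/10$. Use a lever of $T=\min\{T^*,2^r-1\}$ doubling gears, and place the cells as follows.

- The $2J+4$ cells of the probe, ruler and sink have address $v_0$. Each has its own label.
- The four cells of gear $l$ have address $v_l$. They use one set of four further labels when $l$ is odd, and another when $l$ is even.
- The cells of $H$, if present, have address $v_T$. Each has its own further label.

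Identify a cell with the state that has its address, has its label equal to $1$, and has all other labels equal to $0$. All remaining states are *null*: they have probability zero under every $P_i$.

Let $S$ be a test set or the set $H$. Its cells lie at one address or at two consecutive addresses, and all cells at those addresses have distinct labels. Let $E_S$ be the set of states that have one of those addresses and in which every label not used by $S$ is $0$. Two consecutive addresses form a subcube, so $E_S$ is a conjunction. It consists of $S$ and at most $2^{C+1}$ null states.

A null state is itself a balanced event. By (1), its estimate has $L^2$ norm at most $\sigma\sqrt{\eta_N}$. Coherence now gives
$$\|\tilde P(E_S)-\tilde P(S)\|_2\le2^{C+1}\sigma\sqrt{\eta_N}=o(\sigma). \tag{6}$$
For a test set $S$, the event $E_S$ is balanced. So (1) and (6) imply (4), and Lemma 4.2 applies.

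If $T=T^*$, the lever is complete. By the lemma and (6), the event $E_H$ has absolute bias at least $(b-2\delta)(1-3\delta)-o(1)\ge b_0$.

Otherwise $T=2^r-1$. Since $b>2\delta$, the single state $o_T$ has absolute bias at least
$$(b-\delta)2^Ty_0\ge10\cdot2^T\sigma\ge2^{2^r}/\sqrt N .$$

This proves the first assertion. The second follows by letting $b_0$ increase to $\beta(\rho)$. ∎

### 4.4 THE FULL VOCABULARY

When all subsets are events, we can use more powerful gears. We rely on the following theorem of [Alon and Vu, 1997]: *the largest possible absolute value of an entry in the inverse of an invertible $q\times q$ 0/1 matrix is $q^{(1/2+o(1))q}$.*

**Proof of Theorem 3.4:** The upper bounds come from the fixed mixture and from Theorem 3.3, since $m^{m/2+1}=N^{a/2+o(1)}$.

For the lower bounds, identify the cells with distinct states and make all other states null. Test sets are now events, so (1) implies (4). It remains to choose a lever that fits.

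Put $L=\log_2N$, $q=\lfloor L/(\log_2L)^3\rfloor$ and $g=\lceil\log_2q\rceil$. By the Alon–Vu theorem, there is a gear of size $q$ whose gain $\Gamma$ satisfies
$$\log_2\Gamma=(\tfrac12+o(1))\,q\log_2L=o(L/\log L).$$
Use $g$ doubling gears, then $t$ copies of this gear, then $g$ more doubling gears. Note that $\log_2y_0=-L/2+O(1)$ and $m=(a+o(1))L/\log_2L$.

If $a<1$, take $t=\lfloor m/q\rfloor-1$. The construction uses $tq+8g+O(1)\le m$ cells, and
$$u=2^{2g}\Gamma^ty_0=N^{-(1-a)/2+o(1)}.$$
In particular, $u\le\delta/10$ for large $N$. Lemma 4.2 gives part 1.

If $a>1$, take the largest $t$ with $2^{2g}\Gamma^ty_0\le\delta/10$. Then $tq\le(1+o(1))L/\log_2L$. At most $\log_2\Gamma$ further doubling gears make the lever complete. The number of cells is $tq+O(g+\log\Gamma)$, which is less than $m$ for large $N$. Lemma 4.2 gives $\mathrm{bias}_N\ge b_0$. Since $b_0<\beta(\rho)$ was arbitrary, part 2 follows. ∎

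### 4.5 IRRELEVANCE TO A WHOLE DECISION MATRIX

One might object that an individual event can be balanced by numerical coincidence, and that an agent need not exploit coincidences. We therefore consider a weaker demand. Call a set of attributes *free of $A$* if its joint distribution is the same under all the $P_i$. Then $A$ is irrelevant to every column of the decision matrix defined by that set.

**Theorem 4.3:** *For each $\rho\in[1/k,1)$ there are constants $C',c'>0$, depending only on $k$ and $\rho$, with the following property. Use the conjunctive vocabulary with $n\ge C'\log N$. Suppose a coherent procedure satisfies (1), with some $\eta_N\to0$, for every event that specifies the values of a set of at most $C'$ attributes that is free of $A$. Then for all large $N$ there are distributions under which some event mentioning only two attributes has absolute bias at least $c'$.*

**Proof:** Take $b_0=\beta(\rho)/2$ and a complete doubling lever. There are $O(\log N)$ cells. Over all instances there are $O(\log N)$ test sets, each of bounded size. We encode an observed cell $\omega$ as a random state, by a rule that depends on neither the instance nor the value of $A$.

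For each cell $x$, take an independent fair bit $s_x$ and put $s'_x=s_x\oplus\mathbf 1[x=\omega]$. For each test set $S$, let $s_S$ and $s'_S$ be the restrictions of these vectors to $S$. Take an independent uniform permutation $\pi_S$ of $\{0,1\}^S$. Define a string $X_S$, a table $Y_S$ and a bit $Z_S$ by
$$X_S=\pi_S(s'_S),\qquad Y_S(\pi_S(w))=|w\oplus s_S|\ \text{ for all }w,\qquad Z_S=\mathbf 1[\omega\in S],$$
where $|\cdot|$ is Hamming weight. Then $Y_S(X_S)=Z_S$. Writing all these objects in binary takes $O(\log N)$ attributes. Any unused attributes are set to zero.

For each $S$, consider three groups of attributes, all of bounded size:
$$(s_S,\pi_S,Y_S),\qquad(s'_S,\pi_S,X_S),\qquad(X_S,Y_S,Z_S).$$
The distributions of the first two groups do not depend on $\omega$.

For the third, note that $\pi'(w)=\pi_S(w\oplus s_S)$ is a uniform permutation, and that $Y_S(\pi'(w))=|w|$. Also, $X_S$ is the image under $\pi'$ of the indicator vector of $\{\omega\}\cap S$. Composing $\pi'$ with a permutation of coordinates shows that the distribution of the third group depends on $\omega$ only through $Z_S$.

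Hence, in an instance for which $S$ is a test set, all three groups are free of $A$. So is the single attribute $Z_S$.

Each group obeys a relation. For the first two, $\pi_S$ is a permutation and the defining equation of $Y_S$ or $X_S$ holds. For the third, $Y_S(X_S)=Z_S$. An assignment to a group that violates its relation has probability zero, so by (1) its estimate has $L^2$ norm at most $\sigma\sqrt{\eta_N}$. There are boundedly many such assignments. In any state that satisfies all three relations,
$$Z_S=\sum_{x\in S}\mathbf 1[s_x\ne s'_x].$$
Since $\tilde P$ is a probability distribution, it follows that, uniformly in $S$,
$$\Big\|\tilde P(Z_S=1)-\sum_{x\in S}\tilde P(s_x\neq s'_x)\Big\|_2=o(\sigma).$$

Now use $\tilde P(s_x\ne s'_x)$ as the estimate for cell $x$. This is a randomized rule based on the original observations. Applying (1) to the event $Z_S=1$ shows that the rule satisfies (4). By Lemma 4.2, its absolute bias at $x=o_T$ is at least $(b-\delta)\delta/20$ in some instance. The set $\{s_x\ne s'_x\}$ is the disjoint union of two events on two attributes, and one of them carries at least half of this bias. ∎

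## 5 COMPARISON TO OTHER WORK

Estimation after a preliminary test goes back to [Bancroft, 1944] and [Mosteller, 1948]. It is well known that a gain under the tested hypothesis must be paid for nearby. [Brown and Low, 1996] quantify this with a constrained risk inequality, and [Cai and Low, 2005] develop the theory of adaptation for a single linear functional. [Leeb and Pötscher, 2008] show that estimators with an oracle property like Grove and Koller's have unbounded normalized maximal risk.

These arguments apply equally to incoherent procedures. By Proposition 3.1, no such argument can give a lower bound above order $\sqrt{\log N/N}$ in our problem. Our bounds reach a constant, and the difference is due to coherence.

The closest work in spirit concerns plugging one estimate into many functionals. [Bickel and Ritov, 2003] ask when a rate-optimal nonparametric estimate can be used efficiently for a whole class of functionals. [Ritov et al., 2014] examine related difficulties for Bayesian procedures. [Han, 2021] shows, under a mild condition on the estimate, that one estimated distribution cannot be optimal for all Lipschitz symmetric properties at high accuracy. The loss there is a logarithmic factor in sample size. Here the functionals are simply probabilities of events, and the required sample size goes from being independent of $n$ to being doubly exponential in $n$. We know of no earlier bound of this kind for pooling.

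Several of our tools are borrowed. Step 1 of Lemma 4.2 is a telescoped form of the inequality of [Chapman and Robbins, 1951]. The proof of Theorem 3.3 uses the standard proximity argument for linear systems [Hoffman, 1952; Cook et al., 1986]. Doubling chains are a familiar source of ill-conditioning, and the stronger matrices of [Alon and Vu, 1997] build on [Håstad, 1994]. The permuted tables in Theorem 4.3 follow an idea from secure computation, as in [Feige et al., 1994]. The new step is the ruler, which turns any fixed saving in variance into a bias that these matrices can magnify.

Grove and Koller compare their procedure with learned probabilistic networks [Fung and Crawford, 1990], and suggest that Bayesian updating could play the role of their test. A fitted network gives coherent estimates, and so does the posterior mean under any prior, even one that depends on $N$. Our lower bounds apply to both. There is no conflict with the classical fact that projecting estimates onto the coherent ones never increases their *total* squared error. Such a projection can move error onto the balanced events, and so lose (1).

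## 6 CONCLUSION

Testing each event separately gives the full benefit of pooling, with a worst-case error that does not depend on the vocabulary. We have shown that a coherent procedure cannot uniformly retain even a fixed fraction of that benefit and remain accurate, unless its sample is doubly exponential in the number of binary attributes. When all subsets are events, we have determined the error exponent below the threshold and the limiting error above it.

These are worst-case, asymptotic results, and the constant $C$ is large. They use the uniformity in (1), so they do not contradict limit theorems for a fixed vocabulary and a fixed distribution.

Two questions remain open. For conjunctions, the critical sample size lies between $2^{\Omega(2^n)}$ and $2^{O(n2^n)}$, and we do not know whether the factor $n$ is needed. Under the weaker demand of Section 4.5 we have proved only an exponential lower bound, and we do not know its optimal order.
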